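# Finite-Radius Robustness for Nonlinear Models without Representation Learning: The Exact Value of Weak Gaussian Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models give prediction guarantees against interventions that are stronger than those seen in training. Sola, Bühlmann and Shen obtained such a guarantee for nonlinear models by first identifying a latent representation. If the decoder is unrestricted, identification needs a number of environments proportional to the latent dimension. We show that robustness can need far fewer, and we determine how many.

We work at the population level, with a latent linear Gaussian causal model and an arbitrary nonlinear representation. The training data consist of a reference environment and one centered Gaussian intervention applied at distinct amplitudes $a_1,\dots,a_m$. Test interventions may have any distribution, with second moment at most that of a larger amplitude $r$. The smallest factor by which any procedure can be guaranteed to approach the oracle worst-case risk is exactly

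$$\coth^2\Big(2\sum_{e=1}^m\operatorname{artanh}\frac{a_e}{r}\Big).$$

It is attained by a signed combination of the environment-wise regression functions. About $\frac r4\log\frac4\eta$ interventions of amplitude at most one therefore give a factor $1+\eta$ in every latent dimension, and no non-adaptive Gaussian design achieves this with fewer. We also give a dimension-free bound for environments generated by a few Gaussian sources with random intensities, and an extension that predicts the effect of a strong Gaussian intervention in any invertible structural model with Gaussian noise.

## 1 Introduction

A prediction model is often deployed under conditions more extreme than those in its training data. Causal models describe such changes as interventions. Anchor regression (Rothenhäusler et al., 2021) and DRIG (Shen et al., 2023) use this description to give *finite-radius* guarantees: they minimize the worst-case risk over additive interventions whose second moment is at most a chosen multiple of that seen in training. In a linear model, one weak intervention and a reference environment determine the optimal predictor at every radius. The causal parameters need not be identifiable.

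Sola et al. (2025) carried this guarantee over to models that become linear after an unknown transformation of the covariates. Their method, CIRRL, learns the transformation and then applies DRIG. Its guarantee thus depends on identifying the representation, for which they invoke results on piecewise affine or polynomial decoders. This leaves open whether the central feature of the linear theory, robustness without identification, survives. If the representation is arbitrary, how far beyond the training interventions can one be protected, and at what cost in environments?

We answer this question exactly for Gaussian noise and Gaussian training interventions, when the training distributions are known. We measure a procedure by its *price*, the largest ratio of its worst-case risk to that of an oracle who knows the model.

1. **Amplitudes add.** For one centered intervention observed at $m$ distinct amplitudes, the optimal price at a larger radius is the expression in the abstract (Theorem 2). Weak interventions together protect up to a radius of the order of the *sum* of their amplitudes. The latent dimension and the complexity of the representation do not enter.
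2. **No design does better.** Among all non-adaptive Gaussian designs of amplitude at most one, graded doses are optimal in high dimension. The number of environments needed for price $1+\eta$ at radius $r$ is about $\frac r4\log\frac4\eta$ (Theorem 3). In contrast, a $k$-dimensional representation is never identified when $k\ge2m+3$.
3. **Piecewise affine decoders give no uniform gain.** The lower bound persists for such decoders at every finite sample size (Corollary 4).
4. **Two extensions.** Environments generated by $q$ sources with unknown uniform random intensities also give a dimension-free bound (Theorem 5). In any invertible structural model, graded doses approximately determine the distribution under a much stronger Gaussian dose (Theorem 6).

The optimal procedure is CIRRL with the autoencoder replaced by one regression per environment.

## 2 Related work

### 2.1 Distributionally robust prediction

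The objectives of anchor regression and DRIG can be evaluated on nonlinear predictors, but their worst-case identities do not automatically carry over (Londschien, 2026; Yang et al., 2026). Kostin et al. (2025) formalized the best robustness achievable over observationally equivalent models and analyzed it for linear models with unseen shift directions. We adopt their viewpoint. Here every shift direction can be seen in training, and the ambiguity comes from the representation.

Environment complexity has been studied for invariant prediction. Rosenfeld et al. (2021) showed that invariant risk minimization can fail with nonlinear features. Chen et al. (2022) obtained a logarithmic number of environments under linear mixing.

Combining fitted predictors is known as stacking (Wolpert, 1992). Bühlmann and Meinshausen (2016) and Wang et al. (2023) combine environment-wise regressions with convex weights, which protects against mixtures of the sources. We use signed weights to reach beyond mixtures. Related forms of extrapolation appear in SIMEX (Cook and Stefanski, 1994) and classifier-free guidance (Ho and Salimans, 2022).

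The approximation step in our upper bound belongs to the tradition of rational Krylov and reduced basis methods (Ruhe, 1984; Maday et al., 2002). The extremal function is the classical Chebyshev–Markov rational function (Borwein and Erdélyi, 1995).

### 2.2 Latent representation learning

Affine identifiability is known for piecewise affine decoders (Kivva et al., 2022) and polynomial decoders (Ahuja et al., 2023). Results for general decoders use, for example, an intervention on every node (Buchholz et al., 2023), mean shifts that span the latent space (von Kügelgen et al., 2025), a continuum of shifts (Saengkyongam et al., 2024), or sufficient changes of the mechanisms (Ng et al., 2026). Lee et al. (2026) need only sublinearly many environments under linear mixing. Our guarantees apply where the representation is provably not identified.

Measure-preserving maps are a classical obstruction in nonlinear ICA (Hyvärinen and Pajunen, 1999). Our lower bound starts from such maps and an invariance reduction of Hunt–Stein type. The exact constant comes from a further step: a polynomial vector field shows that, in high dimension, the likelihood ratios between environments add almost nothing to the regression functions. The reduction from general designs to doses uses an argument of Knill et al. (2000).

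## 3 Method

### 3.1 Model setup

We observe covariates $X$ in a standard Borel space $\mathcal X$ and a real response $Y$. Under an intervention $v\in\mathbb R^{k+1}$, independent of the noise $\varepsilon$, they are generated by

$$\begin{pmatrix}Z\\H\end{pmatrix}=\mathbf B\begin{pmatrix}Z\\H\end{pmatrix}+\varepsilon+v,\qquad X\sim K(\cdot\mid Z),\qquad Y=g(X)+H.\tag{1}$$

Here $Z\in\mathbb R^k$, the matrix $\mathbf I-\mathbf B$ is invertible, and $g$ is measurable. The decoder $K$ is any Markov kernel from which the latent vector can be read off: there is a measurable $\phi^*$ with $K(\{\phi^*=z\}\mid z)=1$ for all $z$. Given $Z$, the covariates are independent of $(\varepsilon,v)$. None of $k,\mathbf B,K,\phi^*,g$ is known.

For $g=0$ this is the model of Sola et al. (2025). Allowing general $g$ adds all acyclic models

$$X_j=F_j(X_{\mathrm{pa}(j)})+\theta_jY+\varepsilon_j+v_j,\qquad Y=g(X_{\mathrm{pa}(Y)})+\varepsilon_Y+v_Y,$$

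with nonlinear $F_j$ and $g$. To see this, take the triangular bijection $\phi^*(x)=x-F(x)-\theta g(x)$.

The training environments $e=0,\dots,m$ have $v=\delta^e$.

**Assumption 1.** The noise is $\varepsilon\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The interventions are $\delta^0=0$ and $\delta^e\sim\mathcal N(\mu^e,S^e)$.

This assumption holds throughout. It allows hidden confounding and interventions on the response. Test interventions need not be Gaussian. For a matrix $U\succeq0$, the worst-case risk and the oracle risk are

$$\mathcal L(f)=\sup_{v:\ \mathbb E[vv^\top]\preceq U}\mathbb E_v[(Y-f(X))^2],\qquad\mathcal L^*=\inf_{f\text{ measurable}}\mathcal L(f).$$

The uncertainty set of DRIG and CIRRL corresponds to $U=U_\gamma:=\gamma\sum_{e=1}^m\omega^e\,\mathbb E[\delta^e\delta^{e\top}]$, with positive weights $\omega^e$ that sum to one.

A *procedure* is any map from the $m+1$ training distributions of $(X,Y)$ to a measurable predictor $f$. Its *price* over a class of models is the supremum of $\mathcal L(f)/\mathcal L^*$ over the class.

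### 3.2 Two-step approach

**Regression step.** For each $e=0,\dots,m$, let $f_e(x)$ be the conditional mean of $Y^e$ given $X^e=x$, shifted by a constant so that $\mathbb E[Y^0-f_e(X^0)]=0$.

**Causality-inspired robustness step.** Write $R_e(f)=\mathbb E[(Y^e-f(X^e))^2]$. The DRIG loss is

$$L^\gamma(f)=R_0(f)+\gamma\sum_{e=1}^m\omega^e\big(R_e(f)-R_0(f)\big).$$

The *stacked predictor* $\hat f$ minimizes $L^\gamma$ over

$$\mathcal F=\Big\{\sum_{e=0}^mc_ef_e:\ c\in\mathbb R^{m+1},\ \sum_ec_e=1\Big\}.$$

This is a quadratic problem in $m$ free variables. It uses neither the latent dimension nor the strengths of the interventions.

### 3.3 Theoretical guarantees

All proofs are in the appendices. Let $u$ be the last column of $\mathbf I-\mathbf B$, and set

$$A=\Sigma+U,\qquad A_e=\Sigma+S^e,\qquad\mathbf E_c=\mathbf I-A^{1/2}\Big(\sum_{e=0}^mc_eA_e^{-1}\Big)A^{1/2}.$$

**Proposition 1.**

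(a) The oracle risk is $\mathcal L^*=1/(u^\top A^{-1}u)$. It is attained by $f^*=g+b^{*\top}\phi^*$, the regression function under $v\sim\mathcal N(0,U)$.

(b) Each $f_e$ has the form $g+b_e^\top\phi^*$. If $U=U_\gamma$, then $\mathcal L=L^\gamma$ on $\mathcal F$.

(c) With $x=A^{-1/2}u$,

$$\frac{\mathcal L^*}{\min_{f\in\mathcal F}\mathcal L(f)}=1-\min_{c\in\mathbb R^{m+1}}\frac{|\mathbf E_cx|^2}{|x|^2}.\tag{2}$$

Part (a) and the risk identity in (b) are Gaussian cases of statements in Shen et al. (2023) and Sola et al. (2025). By (b), the training loss of $\hat f$ equals its worst-case risk. The main theorem says how good this risk is.

**Theorem 2 (graded doses).** Let $a_1,\dots,a_m\in(0,r)$ be distinct, and put

$$\Lambda=2\sum_{e=1}^m\operatorname{artanh}(a_e/r).$$

Consider all models (1), of any dimension, in which $\delta^e\sim\mathcal N(0,a_e^2S)$ and $U=r^2S$ for some $S\succeq0$. Thus $U=U_\gamma$ with $\gamma=r^2/\sum_e\omega^ea_e^2$.

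(a) In every such model, $\mathcal L(\hat f)\le\coth^2(\Lambda)\,\mathcal L^*$.

(b) Every procedure has price at least $\coth^2\Lambda$. This remains true if it is told $\mathbf B$, $\Sigma$ and $S$, and that $g=0$ and $X=h(Z)$ for a $C^\infty$ diffeomorphism $h$ equal to the identity outside a compact set.

Since $\Lambda\ge2\sum_ea_e/r$, the price is below $1.08$ whenever $r\le\sum_ea_e$. For a single intervention of amplitude one, it is $(r^2+1)^2/(4r^2)$. With a known representation and $g=0$, that single intervention would give price one.

An experimenter might hope to do better by varying the directions or the means of the interventions. Suppose that $p$ inputs can be controlled and that they act through an unknown matrix $W\in\mathbb R^{(k+1)\times p}$. A *design* is a list, fixed in advance, of Gaussian laws for $\alpha^1,\dots,\alpha^m\in\mathbb R^p$ with $\mathbb E[\alpha^e\alpha^{e\top}]\preceq\mathbf I$. The interventions are $\delta^e=W\alpha^e$, and the target is $U=r^2WW^\top$. Let $\rho_p(m,r)$ be the infimum, over designs and procedures, of the price over all such models.

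**Theorem 3 (environment complexity).** For $r>1$ and $m\ge1$,

$$\sup_p\rho_p(m,r)=\lim_{p\to\infty}\rho_p(m,r)=\coth^2\big(2m\operatorname{artanh}(1/r)\big).$$

For $\eta>0$, let

$$m^*=\frac{\operatorname{arsinh}(\eta^{-1/2})}{2\operatorname{artanh}(1/r)}.$$

If $m>m^*$, graded doses and stacking have price at most $1+\eta$ for every $p$. If $m<m^*$ and $p$ is large, no design and procedure achieve this.

For large $r$ and small $\eta$, we have $m^*\sim\frac r4\log\frac4\eta$.

**Remark 1.** If $k\ge2m+3$, then $\phi^*$ is not identified up to an affine map in any model (1); see Appendix A. Identification and near-optimal robustness are therefore separated by an unbounded factor in the number of environments.

Piecewise affine decoders are identifiable from exact distributions. The next result shows that this gives no uniform improvement from samples, even under a fixed Lipschitz bound.

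**Corollary 4.** In the setting of Theorem 2, let $\rho<\coth^2\Lambda$. There are a latent model, with $g=0$, and a constant $L$ with the following property. For every $n$ and every estimator $f_n$ based on $n$ independent observations per environment, some piecewise affine $L$-bi-Lipschitz decoder gives $\mathbb E\,\mathcal L(f_n)\ge\rho\,\mathcal L^*$.

The environments need not be designed. It suffices that their heterogeneity has few sources, each of which may affect all latent variables.

**Theorem 5 (random environments).** Let $t^1,\dots,t^m$ be independent and uniform on $[0,1]^q$, and let $\delta^e\sim\mathcal N(0,\sum_{i=1}^qt_i^eS_i)$ with $S_i\succeq0$. Take $\omega^e=1/m$ and $U=U_\gamma$ with $\gamma\ge4$. For $\eta\in(0,1]$, put

$$M=\big(Cq\gamma\log^2(2/\eta)\big)^q,$$

where $C$ is a universal constant. With probability at least $1-2M\exp(-m/M)$ over the intensities, $\mathcal L(\hat f)\le(1+\eta)\mathcal L^*$ holds simultaneously for all $k,\mathbf B,\Sigma,S_1,\dots,S_q,K$ and $g$.

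Finally we drop the latent linear structure. Suppose only that

$$\Psi(X,Y)=\varepsilon+v\tag{3}$$

for an unknown bimeasurable bijection $\Psi:\mathcal X\times\mathbb R\to\mathbb R^{k+1}$. This covers every acyclic additive noise model, including nonlinear effects of $Y$ on its children. The guarantee now concerns the Gaussian intervention of amplitude $r$, rather than the whole uncertainty set.

**Theorem 6 (fully nonlinear models).** Assume (3), with doses as in Theorem 2. Let $p_e$ be the density of $(X^e,Y^e)$ with respect to the reference environment. Let $P$ be the law of $(X,Y)$ under $v\sim\mathcal N(0,r^2S)$, and put $\beta=1/\sinh^2(\Lambda/2)$. There are weights $c_1,\dots,c_m$, depending only on the amplitudes and $r$, such that $\prod_ep_e^{c_e}$ normalizes to a law $\hat P$ with

$$\mathrm{KL}(P\,\|\,\hat P)\le(k+1)\beta^2/4.$$

If at most $d$ components of $\Psi$ depend on $y$, then also

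$$\mathbb E_P\,\mathrm{KL}\big(P_{Y\mid X}\,\|\,\hat P_{Y\mid X}\big)\le d\beta^2/2.$$

In an additive noise model, $d$ is one plus the number of children of $Y$.

## 4 Numerical illustration

The table evaluates the optimal price from Theorem 3. The entries are rounded values of the formula, not simulation results.

| Test amplitude $r$ | $m=1$ | $m=2$ | $m=5$ | $m=10$ |
|---|---|---|---|---|
| 2 | 1.56 | 1.05 | 1.00 | 1.00 |
| 5 | 6.76 | 2.23 | 1.07 | 1.00 |
| 10 | 25.50 | 6.89 | 1.72 | 1.07 |

These values are approached as distinct amplitudes tend to one. Separated doses lose little. For $r=5$, a 25-fold increase in intervention variance, the amplitudes $0.6,0.7,0.8,0.9,1$ have price $1.17$.

## 5 Conclusion

In latent Gaussian causal models, finite-radius robustness does not require an identified representation. With graded doses, the number of environments is governed by the radius and the tolerance alone, and stacking is minimax optimal.

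Our upper bounds are population statements, and we make no claim of dimension-free sample complexity. Errors in the estimated regressions are amplified by the stacking weights, which can grow exponentially in $m$. The optimal trade-off between samples and environments remains open. So do adaptive designs and non-Gaussian training distributions.

## References

- Ahuja, K., Mahajan, D., Wang, Y. and Bengio, Y. (2023). Interventional causal representation learning. *ICML*.
- Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.
- Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B. and Ravikumar, P. (2023). Learning linear causal representations from interventions under general nonlinear mixing. arXiv:2306.02235.
- Bühlmann, P. and Meinshausen, N. (2016). Magging: maximin aggregation for inhomogeneous large-scale data. *Proc. IEEE* 104.
- Chen, Y., Rosenfeld, E., Sellke, M., Ma, T. and Risteski, A. (2022). Iterative feature matching: toward provable domain generalization with logarithmic environments. arXiv:2106.09913.
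- Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA* 89.
- Ho, J. and Salimans, T. (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Jetter, K., Stöckler, J. and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68.
- Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- Knill, E., Laflamme, R. and Viola, L. (2000). Theory of quantum error correction for general noise. *Phys. Rev. Lett.* 84.
- Kostin, J., Gnecco, N. and Yang, F. (2025). Achievable distributional robustness when the robust risk is only partially identified. arXiv:2502.02710.
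- Lee, I., Jin, T. and Aragam, B. (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Londschien, M. (2026). CVaR anchor regression protects against rare shifts. arXiv:2609.27034.
- Maday, Y., Patera, A. T. and Turinici, G. (2002). A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations. *J. Sci. Comput.* 17.
- Ng, I., Xie, S., Dong, X., Spirtes, P. and Zhang, K. (2026). Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.
- Rosenfeld, E., Ravikumar, P. and Risteski, A. (2021). The risks of invariant risk minimization. arXiv:2010.05761.
- Rothenhäusler, D., Meinshausen, N., Bühlmann, P. and Peters, J. (2021). Anchor regression: heterogeneous data meet causality. *JRSS B* 83.
- Ruhe, A. (1984). Rational Krylov sequence methods for eigenvalue computation. *Linear Algebra Appl.* 58.
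- Saengkyongam, S., Rosenfeld, E., Ravikumar, P., Pfister, N. and Peters, J. (2024). Identifying representations for intervention extrapolation. arXiv:2310.04295.
- Shen, X., Bühlmann, P. and Taeb, A. (2023). Causality-oriented robustness: exploiting general noise interventions. arXiv:2307.10299.
- Sola, M., Bühlmann, P. and Shen, X. (2025). Causality-inspired robustness for nonlinear models via representation learning. arXiv:2505.12868.
- Tverberg, H. (1966). A generalization of Radon's theorem. *J. London Math. Soc.* 41.
- von Kügelgen, J., Ketterer, J., Vollenweider, M., Scholkemper, M., Shen, X., Meinshausen, N. and Peters, J. (2025). Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.
- Wang, Z., Bühlmann, P. and Guo, Z. (2023). Distributionally robust learning for multi-source unsupervised domain adaptation. arXiv:2309.02211.
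- Wolpert, D. H. (1992). Stacked generalization. *Neural Networks* 5.
- Yang, L., Scheidegger, C., Shen, X. and Bühlmann, P. (2026). Causal robustness from synthetic environments. arXiv:2610.26250.

## Appendix A: Identifiability

Let $P_e$ be the law of $Z$ in environment $e$. For a smooth map $T$ on $\mathbb R^k$, let $\mathcal G_T$ be the group of $C^\infty$ diffeomorphisms $h$ that equal the identity outside a compact set, preserve $P_0$, and satisfy $T\circ h=T$. Call $f$ *invariant* if $f\circ h=f$ almost everywhere for each $h\in\mathcal G_T$. For matrices, $\|\cdot\|$ is the operator norm.

**Lemma 7.** Suppose that $DT$ has constant rank, at most $k-2$, on a nonempty open set $\Omega$. Then $\mathcal G_T$ contains a non-affine map. Moreover, every locally integrable invariant $f$ satisfies $\int f\operatorname{div}V\,dz=0$ for all $V\in C_c^\infty(\Omega;\mathbb R^k)$ with $(DT)V=0$.

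*Proof.* Around any point of $\Omega$, the constant rank theorem gives centered coordinates $(\tau,x)$ in which $T$ depends only on $\tau$ and $\ker DT$ is spanned by the $\partial_{x_i}$. There are at least two $x$-coordinates. Replace $x_1$ by the integral of the density of $P_0$ from $0$ to $x_1$. Then $P_0$ is Lebesgue measure in the chart.

Fix $i\ne j$, and let $\psi$ be smooth, compactly supported in the chart, and equal to $x_j$ near the origin. The field $(\partial_{x_j}\psi)\partial_{x_i}-(\partial_{x_i}\psi)\partial_{x_j}$ is divergence-free and fixes $\tau$, so its flow lies in $\mathcal G_T$. Near the origin and for small times, the flow is a translation in $x_i$. It is the identity far away, so it is not affine.

Invariance under these translations gives $\partial_{x_i}f=0$ near the origin, in the sense of distributions, for every $i$. The derivative of $f$ along $V$ therefore vanishes locally. A partition of unity completes the proof. ∎

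Suppose that all $b_e^\top z$ and all $\log(dP_e/dP_0)(z)$ are functions of $T(z)$. Given $Z^e=z$, the variable $H^e$ is Gaussian with constant variance and mean $b_e^\top z+\text{const}$. So the law of $(Z^e,H^e)$ has the form $\psi_e(T(z),y)\,P_0(dz)\,dy$, and

$$(h(Z^e),H^e)\overset d=(Z^e,H^e)\qquad\text{for all }h\in\mathcal G_T\text{ and all }e.\tag{4}$$

*Proof of Remark 1.* Let $T$ list these $2m+1$ functions, and let $\Omega$ be the set where $DT$ has maximal rank. Lemma 7 gives a non-affine $h\in\mathcal G_T$. By (4), the decoder $K(\cdot\mid h(z))$ yields the same training distributions. Its representation is $h^{-1}\circ\phi^*$. ∎

The next lemma converts this ambiguity into a sharp risk bound. Let $P_*$ be the law of $Z$ under $v\sim\mathcal N(0,U)$, and let $\|\cdot\|_*$ be the norm of $L^2(P_*)$. Write $f^*(z)=b^{*\top}z$. In the model with $g=0$ and $X=h(Z)$, evaluating the risk at this intervention gives

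$$\mathcal L(f)\ge\mathcal L^*+\|f\circ h-f^*\|_*^2.\tag{5}$$

**Lemma 8.** Suppose that all $\mu^e=0$ and that $P_*=\mathcal N(0,\mathbf I_k)$. Let $\mathcal Q$ be the span of the matrices $\operatorname{Cov}(Z^e)^{-1}-\operatorname{Cov}(Z^0)^{-1}$. Suppose that, for some $\kappa\in(0,k]$,

$$\|Q\|_F^2\ge\kappa\|Q\|^2\qquad\text{for all }Q\in\mathcal Q.$$

Let $\Delta$ be the squared distance from $b^*$ to $\operatorname{span}(b_0,\dots,b_m)$. Then there is a map $T$ for which (4) holds and every measurable $f$ satisfies

$$\sup_{h\in\mathcal G_T}\|f\circ h-f^*\|_*^2\ge(1-C_m/\kappa)\Delta.$$

The constant $C_m$ depends only on $m$.

*Proof.* We may assume that $\Delta>0$ and that $\kappa$ exceeds any given constant depending on $m$, since otherwise the claim is trivial. In particular $k\ge\kappa\ge2m+3$. Expectations refer to $P_*$, and $C_m$ may change from line to line.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(b_0,\dots,b_m)^\perp$, and let $\zeta=\Pi b^*/\sqrt\Delta$, a unit vector. For $Q\in\mathcal Q$,

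$$\|\Pi Q\|_F^2\ge\|Q\|_F^2-(m+1)\|Q\|^2\ge\tfrac\kappa2\|Q\|^2.$$

Hence $\mathcal Q$ has a basis $Q_1,\dots,Q_l$, with $l\le m$, such that

$$\operatorname{tr}(Q_i\Pi Q_j)=\mathbf 1\{i=j\},\qquad\|Q_i\|^2\le2/\kappa.$$

Define $T(z)=\big((\mathbf I-\Pi)z,\ z^\top Q_1z,\dots,z^\top Q_lz\big)$. Then (4) holds.

*Step 1: reduction to invariant predictors.* For $c\ge0$ and $h\in\mathcal G_T$, put

$$\mathcal K_h(c)=\{f:\|f\circ h-f^*\|_*^2\le c\}.$$

The law $P_0$ is centered with covariance at most $\mathbf I$, so $dP_0/dP_*$ is bounded. Since $h$ preserves $P_0$, the set $\mathcal K_h(c)$ is a bounded subset of $L^2(P_0)$. It is convex, and it is closed by Fatou's lemma.

The group acts isometrically on $L^2(P_0)$ and preserves $\bigcap_h\mathcal K_h(c)$. If this intersection is nonempty, its unique element of smallest norm is invariant. It therefore suffices to bound $\|f-f^*\|_*^2$ from below for invariant $f\in L^2(P_*)$.

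*Step 2: a tangent vector field close to $\zeta$.* Put $x_i(z)=\Pi Q_iz$ and $G_{ij}=x_i^\top x_j$. Then $\mathbb EG=\mathbf I$, and

$$\operatorname{Var}(G_{ij})\le2\|Q_i\Pi Q_j\|_F^2\le4/\kappa,\qquad\mathbb E(\zeta^\top x_i)^2=|Q_i\zeta|^2\le2/\kappa.$$

By Gaussian hypercontractivity, a polynomial $F$ of degree at most two satisfies $\|F\|_{L^s}\le(s-1)\|F\|_{L^2}$ for $s\ge2$ (Janson, 1997, Chapter 5). Thus the entries of $G-\mathbf I$ and the variables $\zeta^\top x_i$ are $O(\kappa^{-1/2})$ in each $L^s$, uniformly in $k$. Define

$$V=(\det G)\,\zeta-\sum_{i,j}\operatorname{adj}(G)_{ij}\,(\zeta^\top x_j)\,x_i,$$

with $\det G=1$ and $V=\zeta$ if $l=0$. This is a polynomial field of degree at most $2m$. Since $|x_i|^2=G_{ii}$, Hölder's inequality gives

$$\mathbb E(\det G-1)^2+\mathbb E|V-\zeta|^2\le C_m/\kappa.$$

In particular $\det G$ is a nonzero, nonnegative polynomial, so $\Omega=\{\det G>0\}$ has full measure. On $\Omega$, the rank of $DT$ is constant and at most $2m+1\le k-2$. There, $V/\det G$ is the orthogonal projection of $\zeta$ onto $\ker DT$. Hence $(DT)V=0$ and $|V|\le\det G$ on $\Omega$.

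Write $\nabla^*F=z^\top F-\operatorname{div}F$ for the Gaussian divergence. For a polynomial field $F$ of degree at most $2m$, integration by parts and the Hermite expansion give

$$\mathbb E(\nabla^*F)^2\le\mathbb E|F|^2+\mathbb E\|DF\|_F^2\le(2m+1)\,\mathbb E|F|^2.$$

Applying this to $F=V-\zeta$ yields

$$\theta^2:=\|\nabla^*V-\zeta^\top z\|_*^2\le C_m/\kappa.\tag{6}$$

*Step 3: every invariant $f\in L^2(P_*)$ is orthogonal to $\nabla^*V$.* Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_t=\chi(\det G/t)$. Let $\psi_R(z)=\psi(z/R)$, where $\psi\in C_c^\infty$ equals $1$ near the origin. Lemma 7, applied to $\chi_t\psi_RV$ times the density of $P_*$, gives

$$\mathbb E\big[f\,\nabla^*(\chi_t\psi_RV)\big]=0.$$

The terms containing derivatives of the cutoffs are controlled by

$$|V^\top\nabla\psi_R|\le\frac{\|\nabla\psi\|_\infty|V|}R,\qquad|V^\top\nabla\chi_t|\le2\|\chi'\|_\infty|\nabla\det G|\,\mathbf 1\{t\le\det G\le2t\}.$$

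Both tend to zero in $L^2(P_*)$ as $R\to\infty$ and $t\to0$. Hence $\mathbb E[f\,\nabla^*V]=0$.

*Step 4: conclusion.* Let $f\in L^2(P_*)$ be invariant. Then so is

$$F(z)=\big(f(z)-b^{*\top}(\mathbf I-\Pi)z\big)/\sqrt\Delta.$$

Step 3 and (6) give $|\mathbb E[F\,\zeta^\top z]|\le\theta\|F\|_*$. Therefore

$$\frac{\|f-f^*\|_*^2}\Delta=\|F-\zeta^\top z\|_*^2\ge\|F\|_*^2-2\theta\|F\|_*+1\ge1-\theta^2.\qquad∎$$

## Appendix B: Proofs

### Proof of Proposition 1

Let $\mathbf C=(\mathbf I-\mathbf B)^{-1}$, with first $k$ rows $\mathbf C_Z$ and last row $y^\top$. Then $\mathbf C_Zu=0$ and $y^\top u=1$. So $b\mapsto w=y-\mathbf C_Z^\top b$ is an affine bijection from $\mathbb R^k$ onto $\{w:w^\top u=1\}$. For $f=g+b^\top\phi^*$ we have $Y-f(X)=w^\top(\varepsilon+v)$, and hence

$$\mathbb E_v[(Y-f(X))^2]=w^\top\big(\Sigma+\mathbb E[vv^\top]\big)w.$$

It follows that $\mathcal L(f)=w^\top Aw$, with the supremum attained at $v\sim\mathcal N(0,U)$. It also follows that $\mathcal L(f)=L^\gamma(f)$ when $U=U_\gamma$.

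Under $v\sim\mathcal N(0,U)$, the best measurable predictor is $g(X)+\mathbb E[H\mid Z]$, which has the above form. Minimizing $w^\top Aw$ subject to $w^\top u=1$ proves (a).

In the same way, $f_e=g+b_e^\top\phi^*$, where $b_e$ corresponds to $w_e=A_e^{-1}u/(u^\top A_e^{-1}u)$. The centering removes the intercept. The choice of version of $f_e$ is immaterial, because all training and test laws of $Z$ have positive densities, so all laws of $X$ have the same null sets. This proves (b).

The class $\mathcal F$ corresponds to the vectors $w\in\mathcal W:=\operatorname{span}_e(A_e^{-1}u)$ with $w^\top u=1$. Let $x'$ be the orthogonal projection of $x$ onto $A^{1/2}\mathcal W$. By the Cauchy–Schwarz inequality, the minimum of $w^\top Aw$ over these vectors is $1/|x'|^2$. Finally, $\mathcal L^*=1/|x|^2$ and $|x'|^2=|x|^2-\min_c|\mathbf E_cx|^2$. This proves (c). ∎

### The approximation problem

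Set $a_0=0$ and define

$$E_c(s)=1-(1+r^2s)\sum_{e=0}^m\frac{c_e}{1+a_e^2s}.$$

Under graded doses, diagonalize $\Sigma$ and $S$ simultaneously. The symmetric matrix $\mathbf E_c$ then has eigenvalues $E_c(s_i)$, where $s_i\ge0$ are the eigenvalues of $\Sigma^{-1}S$.

We use the following standard consequence of the separation theorem twice. If finitely many real convex functions on a vector space satisfy $\max_iF_i\ge c$ everywhere, then some convex combination satisfies $\sum_i\pi_iF_i\ge c$ everywhere.

**Lemma 9.** Let $a_1,\dots,a_m\in(0,r)$ be distinct.

(a) We have $\min_c\sup_{s\ge0}|E_c(s)|=\operatorname{sech}\Lambda$. The minimum is attained at $c_0=0$ and

$$c_e=\frac{2a_e^2}{(r^2-a_e^2)\cosh\Lambda}\prod_{j\ge1,\ j\ne e}\frac{a_e+a_j}{a_e-a_j}.\tag{7}$$

(b) If $0\le\lambda<\operatorname{sech}\Lambda$, there are $s_1,\dots,s_{m+2}\ge0$ and probability weights $\pi_i$ such that $\sum_i\pi_iE_c(s_i)^2\ge\lambda^2$ for all $c\in\mathbb R^{m+1}$.

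*Proof.* (a) The function $E_c$ is bounded on $[0,\infty)$ only if $c_0=0$. By partial fractions, the functions $E_c$ with $c_0=0$ are exactly the ratios $p(s)/\prod_{e\ge1}(1+a_e^2s)$, with $\deg p\le m$, that equal $1$ at $s=-1/r^2$. Consider

$$\Phi(s)=\frac{\prod_e(1+ia_e\sqrt s)^2+\prod_e(1-ia_e\sqrt s)^2}{2\prod_e(1+a_e^2s)}.$$

Its numerator is a real polynomial in $s$ of degree at most $m$, and $\Phi(-1/r^2)=\cosh\Lambda$. Hence $\Phi/\cosh\Lambda=E_c$ for some $c$. Comparing residues at $s=-1/a_e^2$ gives (7).

For $s\ge0$,

$$\Phi(s)=\cos\Big(2\sum_e\arctan(a_e\sqrt s)\Big).$$

So $|\Phi|\le1$ there, and $\Phi$ alternates between $1$ and $-1$ at $m+1$ points of $[0,\infty]$. Suppose that $\sup_{s\ge0}|E_{c'}(s)|<\operatorname{sech}\Lambda$. Then $E_c-E_{c'}$ has $m$ positive zeros and a further zero at $-1/r^2$. Its numerator has degree at most $m$, so it vanishes identically. This is a contradiction.

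(b) By (a), the closed convex sets $\{c:|E_c(s)|\le\lambda\}$, for $s\ge0$, have empty intersection. The functions $1/(1+a_e^2s)$, for $e=0,\dots,m$, are linearly independent, so some finite intersection of these sets is compact. Hence a finite subfamily has empty intersection. By Helly's theorem in $\mathbb R^{m+1}$, so do $m+2$ of the sets. Apply the separation statement to the corresponding functions $c\mapsto E_c(s_i)^2$. ∎

### Proof of Theorem 2

(a) Lemma 9(a) gives $c$ with $\|\mathbf E_c\|\le\operatorname{sech}\Lambda$. By Proposition 1(b) and (c),

$$\mathcal L^*/\mathcal L(\hat f)\ge1-\operatorname{sech}^2\Lambda=\tanh^2\Lambda.$$

(b) Fix $\lambda<\operatorname{sech}\Lambda$ and take $s_i,\pi_i$ from Lemma 9(b). We first construct a block with $m+1$ latent covariates. Set

$$\Sigma=\mathbf I_{m+2},\qquad S=\operatorname{diag}(s_i),\qquad u_i=\sqrt{\pi_i(1+r^2s_i)}.$$

Let the rows of $\mathbf C_Z$ be a basis of $u^\perp$ with $\mathbf C_ZA\mathbf C_Z^\top=\mathbf I$, and let $y=u/|u|^2$. This defines an invertible matrix $\mathbf C$ whose inverse has last column $u$. By absorbing $\mathbf C$ into the noise and the interventions, the block can also be written with $\mathbf B=0$.

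In this block $x_i=\sqrt{\pi_i}$. So $\mathcal L^*=1$, and (2) gives $\min_{\mathcal F}\mathcal L\ge1/(1-\lambda^2)$. Moreover $w_0=y$, so $b_0=0$, and the affine hull of the $b_e$ equals their span. Since $P_*$ is standard normal, $\mathcal L(b^\top\phi^*)=1+|b-b^*|^2$. Therefore

$$\Delta\ge\lambda^2/(1-\lambda^2).$$

Now take $N\ge C_m$ independent copies of the block, with independent interventions. Keep all latent covariates, but only the response of the first copy. This is again a graded-dose model, with $k=N(m+1)$. The vectors $b^*$ and $b_e$ are supported on the first block, so $\mathcal L^*$ and $\Delta$ are unchanged. Every $Q\in\mathcal Q$ is block diagonal with $N$ equal blocks, so Lemma 8 applies with $\kappa=N$.

By (4), the models $X=h(Z)$, for $h\in\mathcal G_T$, have identical training distributions. They also share their latent parameters. A procedure thus returns the same predictor in all of them. By (5) and Lemma 8, its price is at least

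$$1+\Big(1-\frac{C_m}N\Big)\frac{\lambda^2}{1-\lambda^2}.\tag{8}$$

Let $N\to\infty$ and $\lambda\uparrow\operatorname{sech}\Lambda$. ∎

### Proof of Theorem 3

Put $\Lambda_1=2m\operatorname{artanh}(1/r)$. Take $\alpha^e\sim\mathcal N(0,a_e^2\mathbf I)$ with distinct $a_e$ increasing to $1$. Theorem 2(a), with $S=WW^\top$, gives $\rho_p\le\coth^2\Lambda_1$ for every $p$.

For the converse, fix $\lambda<\operatorname{sech}\Lambda_1$ and $N\ge C_m$, and let $D=N(m+1)+1$. The bound (8) holds, in a model with $k+1=D$, for *any* amplitudes in $[0,1]$. Indeed, enlarge their distinct positive values to $m$ distinct values in $(0,1]$. The enlarged list has $\Lambda\le\Lambda_1$. The conclusion of Lemma 9(b) for that list implies the same conclusion for the original amplitudes, and the rest of the construction is unchanged.

Now consider any design, and write $\Gamma_e=\operatorname{Cov}(\alpha^e)$. Let $J=(m+1)(D-1)+1$ and $p\ge(m+1)J$. Choose unit vectors $x_1,\dots,x_J\in\mathbb R^p$ successively, each orthogonal to all means $\mathbb E\alpha^e$ and to all earlier $x_j$ and $\Gamma_ex_j$. Each step imposes fewer than $p$ linear conditions.

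Tverberg's theorem (1966) states that $J$ points in $\mathbb R^m$ can be partitioned into $D$ parts whose convex hulls have a common point. Apply it to the points $(x_j^\top\Gamma_ex_j)_{e=1}^m\in[0,1]^m$. Write the common point as $(a_e^2)_e$, and let $\pi_j$ be its convex weights within each part.

Let $O\in\mathbb R^{p\times D}$ have one column $\sum_j\sqrt{\pi_j}\,x_j$ for each part. Then

$$O^\top O=\mathbf I,\qquad O^\top\mathbb E\alpha^e=0,\qquad O^\top\Gamma_eO=a_e^2\mathbf I.$$

Take the model constructed for these amplitudes, with intervention matrix $S$, and set $W=S^{1/2}O^\top$. Then $\delta^e\sim\mathcal N(0,a_e^2S)$ and $U=r^2S$. So $\rho_p$ is at least (8) for all $p\ge(m+1)J$. Letting $N\to\infty$ and $\lambda\uparrow\operatorname{sech}\Lambda_1$ proves the formula.

The statements about $m^*$ follow from $\coth^2\Lambda_1=1+1/\sinh^2\Lambda_1$. ∎

### Proof of Corollary 4

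We may assume $\rho>1$. Choose the latent model above and a number $c$ with $\rho-1<c<(1-C_m/N)\Delta$. By Step 1 of Lemma 8, the sets $\mathcal K_h(c)$ are weakly compact in $L^2(P_0)$. By the conclusion of that lemma, their intersection is empty. So finitely many of them, indexed by $h_1,\dots,h_J$, have empty intersection. Separation gives probability weights with

$$\sum_j\pi_j\|f\circ h_j-f^*\|_*^2\ge c$$

for all $f\in L^2(P_*)$. For any other measurable $f$, the left side is infinite.

Let $\tilde h_j$ be the piecewise affine interpolant of $h_j$ on the standard triangulation of a cubic grid. It is the identity outside a fixed compact set. As the mesh tends to zero, $\tilde h_j-h_j$ tends to zero uniformly and in Lipschitz constant. So $\tilde h_j$ is eventually an $L$-bi-Lipschitz bijection, with $L$ independent of the mesh.

The maps $h_j^{-1}\circ\tilde h_j$ equal the identity outside a fixed compact set, and they and their derivatives converge uniformly to the identity. A change of variables gives, uniformly in $f$,

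$$\|f\circ\tilde h_j-f^*\|_*\ge(1-o(1))\,\|f\circ h_j-f^*\|_*-o(1).$$

By (4) and Scheffé's lemma, the training laws under the decoders $\tilde h_j$ converge in total variation to a common limit. For fixed $n$, the $J$ laws of the sample therefore dominate a common measure of mass $1-o(1)$. Integrating (5) against this measure gives

$$\sum_j\pi_j\,\mathbb E_j\mathcal L_j(f_n)\ge1+c-o(1),$$

where the subscript $j$ refers to the decoder $\tilde h_j$. For a fine mesh, the right side exceeds $\rho=\rho\mathcal L^*$. ∎

### Proof of Theorem 5

Write $A(t)=\Sigma+\sum_it_iS_i$ and $\bar t=m^{-1}\sum_et^e$, so that $A=A(\gamma\bar t)$. For a matrix $F$, put $\|F\|_A=\|A^{1/2}FA^{1/2}\|$. Let $\mathcal C=[\frac14,\frac34]^q$.

*Virtual doses.* Take $r=\sqrt\gamma$, $J=\lceil r\log(8/\sqrt\eta)\rceil$ and $a_j=1-(j-1)/(4J)$ for $j\le J$. Lemma 9(a), with $S=\sum_i\bar t_iS_i$, gives

$$\Big\|A^{-1}-\sum_jc_jA(a_j^2\bar t)^{-1}\Big\|_A\le\operatorname{sech}\Lambda\le\frac{\sqrt\eta}4.$$

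By (7) and $r\ge2$,

$$\sum_j|c_j|\le\sum_j\frac{(8J)^{J-1}}{(j-1)!\,(J-j)!}=\frac{(16J)^{J-1}}{(J-1)!}\le44^J.$$

By Hoeffding's inequality, $\bar t\in[0.45,0.55]^q$ except with probability at most $2q\exp(-m/200)$. On this event, all $a_j^2\bar t$ lie in $\mathcal C$.

*Polynomial approximation.* Let $A_\circ=A(\frac12,\dots,\frac12)$. On $\mathcal C$ we have $-\frac12A_\circ\preceq A(t)-A_\circ\preceq\frac12A_\circ$. Also $A\preceq2\gamma A_\circ$. Truncating the Neumann series therefore gives a matrix polynomial $F_D(t)$ of degree at most $D$ with

$$\|A(t)^{-1}-F_D(t)\|_A\le2\gamma\,2^{-D}\qquad\text{for }t\in\mathcal C.$$

*Replacing virtual doses by observed environments.* We use the norming set argument of Jetter et al. (1999). Divide $\mathcal C$ into cubes of side $1/(8qD^2)$, and put $M_0=(8qD^2)^q$. Except with probability at most $M_0\exp(-m/M_0)$, every cube contains some $t^e$.

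For a polynomial $F$ of degree at most $D$, Markov's inequality for derivatives gives $|\partial_iF|\le4D^2\sup_{\mathcal C}|F|$ on $\mathcal C$. When all cubes are occupied, it follows that $\sup_{\mathcal C}|F|\le2\max_{t^e\in\mathcal C}|F(t^e)|$.

By the Hahn–Banach theorem, each $t\in\mathcal C$ then has weights $\lambda_e$, supported on $\{e:t^e\in\mathcal C\}$, such that $\sum_e|\lambda_e|\le2$ and $F(t)=\sum_e\lambda_eF(t^e)$ for all such $F$. Consequently

$$\Big\|A(t)^{-1}-\sum_e\lambda_eA_e^{-1}\Big\|_A\le6\gamma\,2^{-D}.$$

Substituting this for each virtual dose gives a vector $c'$ with

$$\|\mathbf E_{c'}\|\le\sqrt\eta/4+6\gamma\,2^{-D}44^J.$$

The right side is at most $\sqrt\eta/2$ when $D$ is a sufficiently large universal multiple of $J$. Proposition 1 then gives $\mathcal L(\hat f)/\mathcal L^*\le1/(1-\eta/4)\le1+\eta$.

For a large universal $C$ we have $M\ge\max(M_0,200,2q)$. The two exceptional probabilities then sum to at most $2M\exp(-m/M)$. ∎

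### Proof of Theorem 6

By the proof of Lemma 9, there is $c$ with $c_0=0$ and

$$E_c=\frac{1-\Phi}{1-\cosh\Lambda}.$$

Since $E_c(0)=0$, we have $\sum_ec_e=1$. On $[0,\infty)$ we have $-\beta\le E_c\le0$.

Because the exponents sum to one, the measure with density $\prod_ep_e^{c_e}$ does not depend on the dominating measure, and its construction commutes with the bijection $\Psi$. Under $\hat P$, the vector $\xi=\Psi(X,Y)$ is therefore centered Gaussian with precision $\sum_ec_eA_e^{-1}$. Under $P$ its precision is $A^{-1}$.

In linear coordinates in which $\xi$ is standard normal under $P$, its precision under $\hat P$ is $\mathbf I+F$ with $0\preceq F\preceq\beta\mathbf I$. Thus

$$\mathrm{KL}(P\,\|\,\hat P)=\tfrac12\big(\operatorname{tr}F-\log\det(\mathbf I+F)\big)\le\tfrac14\|F\|_F^2\le(k+1)\beta^2/4.$$

For the second claim, use a triangular change of coordinates, so that $\xi=(\xi_1,\xi_2)$ with $\dim\xi_1\le d$ and $\xi_2$ a function of $X$. Under $\hat P$, the law of $\xi_1$ given $\xi_2$ has precision $\mathbf I+F_{11}$ and mean $-(\mathbf I+F_{11})^{-1}F_{12}\xi_2$. Hence

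$$\mathbb E_P\,\mathrm{KL}\big(P_{\xi_1\mid\xi_2}\,\|\,\hat P_{\xi_1\mid\xi_2}\big)\le\tfrac14\|F_{11}\|_F^2+\tfrac12\|F_{12}\|_F^2\le d\beta^2/2.$$

By the chain rule, the left side is the sum of the conditional divergences of $X$ given $\xi_2$ and of $Y$ given $X$. The first is nonnegative, which proves the claim. ∎
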